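# The volumetric modulus of the cone of complex autocorrelation vectors, and the persistence of band-limited noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The autocorrelation vectors of complex signals of length $d+1$ form a convex cone in the Euclidean space of Hermitian sequences, whose dimension is $n=2d+1$. We prove that the volumetric modulus of this cone is $(2+o(1))e^{-\theta n}$, where $\theta$ is the persistence exponent of the Gaussian process with covariance $\sin(\pi x)/(\pi x)$. We also prove that this process stays positive on an interval of length $T$ with probability $e^{-\theta T}T^{-\theta^2/\pi^2}$, up to a slowly varying factor. Both results rest on a Gaussian limit law for the highest frequencies. The constant $\theta$ is not evaluated.

## 1 Introduction

The volumetric modulus $\varrho(K)$ of a closed convex cone $K$ is twice the probability that a standard Gaussian vector falls in $K$. Gourion and Seeger [9] compare four ways of computing it, and end with a cone that resists all four: the cone of autocorrelation vectors. For real signals, they bound its modulus by means of circular cones and estimate it by simulation in dimensions at most five. How does the modulus behave in high dimension? We answer this question for complex signals.

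**Definition 1.1.** Let $n=2d+1$. Equip the sequences $x=(x_{-d},\dots,x_d)$ satisfying $x_{-k}=\bar x_k$ with the norm $(\sum|x_k|^2)^{1/2}$. The cone $\mathcal A_n$ consists of those of the form $x_k=\sum_jz_{j+k}\bar z_j$, where $z$ is a complex sequence supported in $\{0,\dots,d\}$.

By the Fejér–Riesz theorem, $x\in\mathcal A_n$ if and only if $\sum x_ke^{ikt}\ge0$ for all $t$. So $\varrho(\mathcal A_n)$ is the probability that a Gaussian trigonometric polynomial has no real zero.

After rescaling, these polynomials converge to the centered stationary Gaussian process $f$ with covariance $\sin(\pi x)/(\pi x)$. Put
$$Z_{\mathbb R}(T)=\mathbb P[f\ge0\text{ on }[0,T]].$$
Estimating such probabilities is the one-sided barrier problem (cf. [13]). Antezana, Buckley, Marzo and Olsen [1] bounded $Z_{\mathbb R}$ between two exponentials. Feldheim, Feldheim and Mukherjee [8] proved that
$$\theta=-\lim_{T\to\infty}T^{-1}\log Z_{\mathbb R}(T)\in(0,\infty)\tag{1}$$
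exists. We know of no earlier result that identifies the next term, either on the line or on the circle.

**Theorem 1.2.** *Let $n=2d+1\to\infty$.*

*(a) One has $\varrho(\mathcal A_n)=(2+o(1))\,e^{-\theta n}$.*

*(b) Let $x$ be uniformly distributed over the unit vectors of $\mathcal A_n$. For fixed $k$, the variables $\sqrt n\,x_d,\dots,\sqrt n\,x_{d-k}$ converge jointly to independent circular complex Gaussians of variance $e^{-2\theta}$.*

**Theorem 1.3.** *One has*
$$Z_{\mathbb R}(T)=e^{-\theta T}\,T^{-\theta^2/\pi^2}\,\ell(T),$$
*where $\ell(aT)/\ell(T)\to1$ as $T\to\infty$ for every $a>0$. In particular, $\ell(T)=T^{o(1)}$.*

Thus the exponential rate determines the power correction. The proof starts from the observation that positivity is invariant under changes of variable, so that prescribing a complex zero of $f$ amounts to shortening the interval (Section 3). A residue computation turns this into the limit law of the highest frequencies (Section 4). Once the edge of the spectrum is smoothed, the log-probability is almost additive (Section 5). These facts reduce the problem to a Gaussian determinant (Section 6).

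The Blaschke conditioning and the use of Borchardt's identity come from Peres and Virág [11]. The mixing of drifts in Section 5 follows Borell's method [3], as extended by Cordero-Erausquin and Maurey [6]. Approximation by processes with short-range dependence is a usual device in persistence problems (cf. [7, 8]).

## 2 Preliminaries

Two settings are treated side by side. Both depend on a size $T\to\infty$.

| Setting | $X$ | $\nu(t)$ | $\zeta(t)$ | $e(t)$ | admissible shifts of $T$ |
|---|---|---|---|---|---|
| line | $\mathbb R$ | $\pi t$ | $\frac{1+2it}{1-2it}$ | $\frac{\sqrt{2/\pi}}{1-2it}$ | real numbers |
| circle ($T$ odd) | $\mathbb R/T\mathbb Z$ | $\sin\pi t$ | $e^{2\pi it}$ | $e^{i\pi t}$ | even integers |

Let $\xi$ be a real white noise on $X$. Put $f=\Pi\xi$, where $\Pi$ is the projection onto the frequencies in $[-\pi,\pi]$. Its kernel is
$$\Pi(x,y)=\frac{\sin\pi(x-y)}{T\nu((x-y)/T)}.$$
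Write $I_T=[-T/2,T/2]$ and
$$\mathcal E_T(\varphi)=\{f+\varphi\ge0\text{ on }I_T\},\qquad \mathcal E_T=\mathcal E_T(0),\qquad Z(T)=\mathbb P[\mathcal E_T].$$
On the line $Z=Z_{\mathbb R}$, and on the circle $Z(n)=\varrho(\mathcal A_n)/2$. Conditioning on $\mathcal E_T$ is denoted by $\mathbb P_T$ and $\mathbb E_T$. Put $Z_*(T)=Z(T-1)$ on the line and $Z_*(T)=Z(T)$ on the circle. Finally, let $S\varphi=\varphi+\varphi(\cdot+1)$.

We use three standard facts.

- **(G1)** Marginals of log-concave measures are log-concave. A Gaussian measure reweighted by a log-concave function satisfies the Poincaré inequality of the original measure. Its centered linear functionals have Laplace transforms no larger than the Gaussian ones (cf. [4]).
- **(G2)** Symmetric convex events are positively correlated under a centered Gaussian measure [12].
- **(G3)** If log-concave functions converge as measures to a positive continuous function on an open convex set, then they converge pointwise there.

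**Lemma 2.1.** *(a) One has $Z(T)\ge e^{-C_0T}$. If $|\varphi|\le1$, then $u\mapsto\log\mathbb P[\mathcal E_T(\varphi+u)]$ is $C_0T$-Lipschitz on $[-1,\infty)$.*

*(b) For every bounded continuous $\varphi$ and every real $q\in L^2(X)$,*
$$\mathbb E\big[1_{\mathcal E_T(\varphi)}e^{\langle\xi,q\rangle}\big]\le Z_*(T)\exp\Big(\tfrac12\|q\|_2^2+C_0T\big(\|S\varphi\|_\infty+\|Sq\|_2\big)\Big).\tag{2}$$

*Proof.* By (G2) applied to unit intervals, $|f|\le C$ on $I_T$ with probability at least $2^{-T-1}$. The range of $\Pi$ contains a function of squared norm $O(T)$ that exceeds $C+3$ on $I_T$: take a constant on the circle and a multiple of $T\sin(x/T)/x$ on the line. The Cameron–Martin formula gives $\mathbb P[\mathcal E_T(-3)]\ge e^{-C_0T}$. The function in (a) is concave, nondecreasing, nonpositive, and at least $-C_0T$ at $u=-2$. This proves (a).

Let $I$ be the whole circle, or $[-T/2,T/2-1]$ on the line. By stationarity, $\mathbb P[\mathcal E_T(\varphi)]\le\mathbb P[f+\psi\ge0\text{ on }I]$ for both $\psi=\varphi$ and $\psi=\varphi(\cdot+1)$. By log-concavity the same holds for $\psi=S\varphi/2$. Now (a) gives (2) for $q=0$. The general case follows from the Cameron–Martin formula and $\|\Pi Sq\|_\infty\le\|Sq\|_2$. □

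**Lemma 2.2.** *Let $|\varphi|\le1$ and $|S\varphi|\le1/T$. Let $\Delta(x)=\langle\xi,q_x\rangle$, where both $q=q_x$ and $q=\partial_xq_x$ satisfy*
$$\|q\|_2\le T^{-1.45},\qquad\|Sq\|_2\le T^{-2.4}\qquad(x\in I_T).$$
*Outside an event of probability $o(Z_*(T))$, the events $\mathcal E_T(\varphi)$ and $\mathcal E_T(\varphi+\Delta+\psi)$ coincide for all $\psi$ with $|\psi|\le T^{-1.1}$.*

*Proof.* On a unit interval, $\sup|\Delta|\le\int(|\Delta|+|\Delta'|)$. Hence $\|\Delta\|:=\sup_{I_T}|\Delta|$ exceeds $T^{-0.9}$ with probability at most $CTe^{-cT^{1.1}}=o(Z_*(T))$. Otherwise, all the events considered lie in $\mathcal E=\mathcal E_T(\varphi+2T^{-0.9})$. Jensen's inequality and (2) give
$$\mathbb E\big[1_{\mathcal E}\exp(T^{1.4}\|\Delta\|)\big]\le Z_*(T)e^{CT^{0.1}}.$$
So we may also assume $\|\Delta\|\le T^{-1.1}$. The events then lie between $\mathcal E_T(\varphi-2T^{-1.1})$ and $\mathcal E_T(\varphi+2T^{-1.1})$. By Lemma 2.1, these two differ by $O(T^{-0.1}Z_*(T))$ in probability. □

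We next encode the frequencies near $\pm\pi$ in a power series. For a function $h$ on the unit circle, which carries normalized length, put
$$Jh(x)=T^{-1/2}e(x/T)\,h(\zeta(x/T)),\qquad Wh=2\operatorname{Re}(e^{-i\pi x}Jh).$$
The map $J$ is unitary onto $L^2(\mathbb R)$, respectively onto the $T$-antiperiodic functions. It sends the Hardy space $H^2$ onto the positive frequencies. Differentiation gives
$$T^{1/2}\|Wh\|_\infty+T^{3/2}\|SWh\|_\infty+T\|SWh\|_2\le C\|h\|_{C^1}.\tag{3}$$

Let $\eta$ be a complex white noise on the range of $J$ that agrees with $e^{i\pi x}\xi$ on the frequencies in $(0,\pi)$ and is independent of $\xi$ on the others. On the unit disc $\mathbb D$ define
$$F(z)=\sum_{j\ge0}\eta_jz^j,\qquad\eta_j=\langle\eta,J(\zeta^j)\rangle,$$
and write $\langle F,h\rangle=\langle\eta,Jh\rangle$ for $h\in H^2$. Here $\zeta$ also denotes the coordinate on the unit circle. Under $\mathbb P$, the $\eta_j$ are independent standard complex Gaussians, and $F$ has covariance $K(z,w)=1/(1-z\bar w)$. Let $\mu_T$ be the law of $F$ under $\mathbb P_T$.

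If $h$ is holomorphic and polynomially bounded in $T$ on the disc of radius $1+T^{-1/4}$, then the part of $Jh$ with frequencies at least $\pi$ has Sobolev norm $O(e^{-\sqrt T})$. For such $h$ we therefore identify $\langle F,h\rangle$ with $\langle\xi,e^{-i\pi x}Jh\rangle$, and a shift of $F$ by $h$ with a shift of $f$ by $Wh$. The errors so committed exceed $T^{-2}$ with probability below $e^{-T^2}$. They are absorbed by Lemmas 2.1 and 2.2 and will not be mentioned again.

Finally, let $\Lambda=\zeta([-\frac12,\frac12])$, which is the right half circle or the whole circle. Let $\omega(z)$ be its harmonic measure, and let $\Omega$ be holomorphic with $\operatorname{Re}\Omega=\omega$. On the circle we take $\Omega\equiv1$.

## 3 Change-of-variable method

Let $b$ be a Blaschke product with zeros $z_1,\dots,z_k$, and put
$$T'=T-2\sum_j\omega(z_j).$$
The argument of $b$ increases by $2\pi\sum\omega(z_j)$ along $\Lambda$. We may thus choose the unimodular constant in $b$ so that
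$$b(\zeta(x/T))=e^{i\pi(x-\Phi(x))},\qquad\Phi(\pm T/2)=\pm T'/2,\tag{4}$$
with $\Phi$ continuous. Let $\Pi_b$ be the projection onto $\mathcal K_b=H^2\ominus bH^2$. Let $(g,G)$ have the law of $(f,F/b)$ given $\Pi_bF=0$. Primes on $f,F,\xi,J,W$ refer to the model of size $T'$.

**Proposition 3.1.** *For every $k$ there is $\varepsilon_k\in(0,\frac1{100})$ such that the following holds for each fixed $r<1$, uniformly for $|z_j|\le1-T^{-\varepsilon_k}$ and $\|h\|_{C^1}\le T^{1/5}$. One can couple $(g,G)$ with $(f',F')$ so that, outside an event of probability $o(Z_*(T'))$,*
$$g+W(bh)\ge0\text{ on }I_T\iff f'+W'h\ge0\text{ on }I_{T'},$$
*and $|G-F'|\le T^{-1/4}$ on $\{|w|\le r\}$.*

*Proof.* Take $g=f-W\Pi_bF$ and $G(w)=\langle F,bK(\cdot,w)\rangle$. The operator $J\Pi_bJ^*$ has kernel
$$\frac{i\,\big(1-b(\zeta(x/T))\overline{b(\zeta(y/T))}\big)}{2T\nu((x-y)/T)}.$$
Together with (4), this gives
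$$g(x)=\int\frac{\sin\pi(\Phi(x)-\Phi(y))}{T\nu((x-y)/T)}\,\xi(y)\,dy.$$

Define $\gamma$ by $\Phi(T\gamma(t))=T't$. If $\varepsilon_k$ is small, then $\Phi$ is a diffeomorphism, and $\gamma'-1$ and its first four derivatives are $O(T^{-0.99})$. The map
$$U\varphi=\sqrt{(\Phi^{-1})'}\;\varphi\circ\Phi^{-1}$$
is unitary and preserves signs. Put $\xi'=U\xi$. Then $Ug=f'+\Delta$, where
$$\Delta(x)=\frac1{T'}\int\sin\pi(x-y)\,D\Big(\frac x{T'},\frac y{T'}\Big)\xi'(y)\,dy,\qquad D(t,u)=\frac{\sqrt{\gamma'(t)\gamma'(u)}}{\nu(\gamma(t)-\gamma(u))}-\frac1{\nu(t-u)}.$$
The poles of $D$ cancel. The function $D$ and its derivatives of order at most two are $O(T^{-0.99}/(1+|t-u|))$, with $t,u$ in a period in the circle setting. Hence $\Delta$ satisfies the hypotheses of Lemma 2.2.

The same bounds on $\gamma$ give
$$|UJh-J'h|(x)\le\frac{CT^{-1.49}\|h\|_{C^1}}{1+|x|/T}.$$
Thus $UW(bh)=2\operatorname{Re}(e^{-i\pi x}UJh)=W'h+O(T^{-1.29})$. The first claim follows from Lemma 2.2 and (3).

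Moreover, $G(w)=\langle\xi',e^{-i\pi x}UJK(\cdot,w)\rangle$. So $G-F'$ is a Gaussian analytic function whose standard deviation is $O(T^{-0.99})$ on compact sets. It exceeds $T^{-1/4}$ on $\{|w|\le r\}$ with probability $O(e^{-T^{1.4}})$. □

Let $p_{T,b}$ be the density of $\Pi_bF$ under $\mathbb P_T$. It is log-concave. After decreasing $\varepsilon_k$ if necessary, Proposition 3.1 gives
$$p_{T,b}(\psi)=\frac{e^{-\|\psi\|^2}}{\pi^k}\cdot\frac{\mathbb P[\mathcal E_{T'}(W'(\psi/b))]+o(Z_*(T'))}{Z(T)},\qquad\|\psi\|\le T^{1/10}.\tag{5}$$
By (2) and (3), the numerator of the second fraction is $O(Z_*(T'))$. For a single zero $z$ we use the coordinate $Y(z)=\sqrt{1-|z|^2}\,F(z)$ and denote its density by $p_{T,z}$. The value $Y(z)=t$ corresponds, up to a unimodular constant, to $\psi/b=t\,h_z$, where
$$h_z(\zeta)=\frac{\sqrt{1-|z|^2}}{\zeta-z}.$$

We also need the Kac–Rice formula. Under $\mathbb P$, the vector $(F(z_i))_i$ has density $\pi^{-k}/\det K(z_i,z_j)$ at the origin. Cauchy's determinant gives $\prod|b'(z_i)|=\det K(z_i,z_j)$ (cf. [11]). Summing over ordered $k$-tuples of distinct zeros of $F$, we obtain
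$$\mathbb E\Big[1_{\mathcal E_T}\sum_{\mathbf z}\Psi(\mathbf z,F)\Big]=\frac1{\pi^k}\int\det K(z_i,z_j)\,\mathbb E\Big[1_{\{g\ge0\text{ on }I_T\}}\Psi(\mathbf z,bG)\prod_i|G(z_i)|^2\Big]dA^k.\tag{6}$$
This holds for measurable $\Psi$ whenever the right side converges absolutely.

**Definition 3.2.** A sequence of sizes $T\to\infty$ is *tame* if $Z(T-s)=O(Z(T))$ for each admissible $s\ge0$.

Every sequence will turn out to be tame. Until then, constants may depend on these ratio bounds. Along a tame sequence, (2) and (3) show that $F$ has uniformly Gaussian tails on compact sets under $\mathbb P_T$. In particular, the laws $\mu_T$ are tight.

If $T'$ is tame, Proposition 3.1 gives
$$\mathbb E\big[1_{\{g\ge0\text{ on }I_T\}}H(G)\big]=Z(T')\big(\mathbb E_{T'}H(F')+o(1)\big)\tag{7}$$
for bounded continuous $H$. It also gives (7), uniformly, for a fixed polynomial in values of $G$ and $\bar G$ at points of a compact set. Indeed, the conditioned laws of $G$ are tight, so (G1) bounds all their moments.

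**Lemma 3.3.** *If $T$ is tame, then $Z(T+s)\asymp Z(T)$ for bounded admissible $s$. Hence bounded shifts of $T$ are tame.*

*Proof.* For $s\le0$, this follows on the line from monotonicity. On the circle, $p_{T,0}$ is rotation invariant and log-concave, with variance at most one. Hence $p_{T,0}(0)\ge c$, and (5) gives $Z(T-2)\ge cZ(T)$, which can be iterated.

For $s>0$ it suffices to show that $Z(T_1)\ge cZ(T)$, where $T_1=T+1$ on the line and $T_1=T+2$ on the circle. In the model of size $T_1$, let $N$ count the zeros of $F$ in a fixed compact disc on which $\omega>1/2$. For one or two zeros in that disc, $T-3\le T_1'\le T$, so $T_1'$ is tame. By (5), the density of $Y(z)$ under $\mathbb P_{T_1'}$ is bounded near the origin. Its second moment is therefore bounded below. Now (6) and (7), with $k=1,2$, give
$$\mathbb E[1_{\mathcal E_{T_1}}N]\ge cZ(T),\qquad\mathbb E[1_{\mathcal E_{T_1}}N^2]\le CZ(T).$$
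The Cauchy–Schwarz inequality completes the proof. □

The cost of adding the wave $Wh$ is the convex function
$$V_T(h)=-\log\big(\mathbb P[\mathcal E_T(Wh)]/Z(T)\big).$$

**Lemma 3.4.** *There is an absolute integer $m$ such that the following hold for large $T$ in a tame sequence, uniformly for zeros as in Proposition 3.1.*

*(a) $p_{T,b}(\psi)\le C_ke^{-\|\psi\|}$ for all $\psi$.*

*(b) $p_{T,z}(t)\ge c$ for $|t|\le c$.*

*(c) $V_T(h)\le C$ for $\|h\|_{C^m}\le c$.*

*Proof.* By (5) and Lemma 3.3, $p_{T,b}(0)\ge c$, while $p_{T,b}(\psi)\le Ce^{-\|\psi\|^2}$ for $\|\psi\|\le T^{1/10}$. Log-concavity gives (a).

Choose $T_1$ so that $T_1'=T+2$ on the line and $T_1'=T$ on the circle. By (a), the probability density $p_{T_1,z}$ is at least $c$ somewhere in an annulus $c\le|t|\le C$. By (5), some $t$ in that annulus satisfies $V_{T_1'}(th_z)\le C$. Translation by $s\in[-1,1]$ replaces $t$ by $e^{-i\pi s}t$, up to an error $O(T^{-1.4})$ in the wave on $I_T$. By Lemma 2.1(a), $V_T(e^{-i\pi s}th_z)\le C$ for all these $s$. Convexity gives
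$$V_T(th_z)\le C\qquad(|t|\le c).\tag{8}$$
Applying (8) to $T'$ and using (5) proves (b).

For $1\le j\le T^{\varepsilon_1}/2$, write
$$\zeta^{-j}=\frac1{2\pi i}\oint_{|z|=1-1/(2j)}\frac{z^{-j}\,dz}{\zeta-z}.$$
By (8) and convexity, $V_T(t\zeta^{-j})\le C$ for $|t|\le c/j$. For $0\le j\le T^{\varepsilon_1}/2$, (2) and (3) give $|\mathbb E_T\eta_j|\le C(1+j)$. The Cameron–Martin formula and Jensen's inequality then give $V_T(t\zeta^j)\le C$ for $|t|\le1/(1+j)$.

Take $m>3+1/\varepsilon_1$ and expand $h$ in its Fourier series. The terms with $|j|>T^{\varepsilon_1}/2$ sum to $O(1/T)$ and are covered by Lemma 2.1(a). Convexity gives (c). □

## 4 Random power series method

Throughout this section, $T$ is tame and $\mu_T$ converges weakly to a law $\mu$.

**Lemma 4.1.** *The law $\mu$ is invariant under multiplication by unimodular constants. There is a real number $\vartheta$ such that, for every admissible $s$,*
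$$\mu_{T+s}\Rightarrow\mu,\qquad Z(T+s)/Z(T)\to e^{-\vartheta s}.$$

*Proof.* Fix $s$. Take $a\in(0,2)$ on the line and $a=2$ on the circle. Choose points $z_j$ with $2\omega(z_j)=a$ that tend to a boundary point. On the line this point is $i$ or $-i$, as we wish. Let them converge so fast that the normalized kernels $K(\cdot,z_j)$ have Gram matrix at most $2I$.

Let $H(F)=\exp(-\sum_{l<N}|\eta_l-c_l|^2)$, with rational complex $c_l$. These functions are log-concave and determine laws. For a bounded Lipschitz function $\chi$, the Poincaré inequality under $\mathbb P_{T+s}$ gives
$$\operatorname{Var}\Big(\sum_j\alpha_j\chi(Y(z_j))\Big)\le C_\chi\sum_j\alpha_j^2.$$
By duality, $\sum_j\operatorname{Cov}(H,\chi(Y(z_j)))^2\le C_\chi$. We can therefore let $z=z_{j(T)}$, with $j(T)\to\infty$ arbitrarily slowly, so that these covariances tend to zero for all $H$ and for a countable dense family of $\chi$.

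Let $p^H$ be the density of $Y(z)$ under $H\,d\mathbb P_{T+s}$. Then $p^H-(\mathbb E_{T+s}H)\,p_{T+s,z}\to0$ weakly. Both densities are log-concave, and $p_{T+s,z}$ is bounded above and below near the origin. Applying (G3) along subsequences gives
$$\mathbb E_{T+s}[H\mid F(z)=0]-\mathbb E_{T+s}H\to0.$$
By (7), $\mu_{T+s}$ is thus asymptotically the law of $bF'$, where $F'$ has law $\mu_{T+s-a}$.

On the line, (4) gives $b(\pm i)=e^{\pm i\pi a/2}$. As $z\to\pm i$, the function $b$ tends locally uniformly to the constant $e^{\mp i\pi a/2}$. Taking $s=0$ and both signs shows that $\mu$ is invariant under $e^{i\pi a}$ for every $a\in(0,2)$. On the circle, $b$ also tends to a unimodular constant, and the invariance of $\mu$ follows from stationarity under bounded translations. In both settings it follows that $\mu_{T+s}\Rightarrow\mu$ for all admissible $s$.

Now fix $z$ with $2\omega(z)=a$. By (5),
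$$Z(T+s-a)/Z(T+s)=\pi\,p_{T+s,z}(0)+o(1).$$
By Lemma 3.4 and (G3), this has a positive limit that does not depend on $s$. On the circle this is the claim. On the line the limit is multiplicative and monotone in $a$, hence exponential. □

**Theorem 4.2.** *Put $\sigma=e^{-\vartheta\Omega}$. Under $\mu$, the function $F/\sigma$ has independent standard complex Gaussian coefficients.*

*Proof.* Fix distinct points $w_1,\dots,w_k$ and distinct points $v_1,\dots,v_k$ in $\mathbb D$. For $r$ close to one, put
$$u_l(z)=\sigma(z)\,\frac{r^2}{(r^2-z\bar v_l)^2}.$$
Let $\Psi$ vanish unless all $|z_i|<r$, and otherwise let
$$\Psi(\mathbf z,F)=\det[u_l(z_i)]\;\det\Big[\frac{F(w_j)}{(w_j-z_i)\,\partial_zF(z_i)}\Big].$$
We compute $\mathbb E_T\sum\Psi$ in two ways.

*By residues.* The Cauchy–Binet formula and the residue theorem give, almost surely,
$$\sum_{\mathbf z}\Psi=k!\det[u_l(w_j)+R_{lj}],\qquad R_{lj}=\frac{F(w_j)}{2\pi i}\oint_{|y|=r}\frac{u_l(y)\,dy}{(w_j-y)F(y)}.$$
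Write $\mathcal V(y)=\prod_{i<j}|y_i-y_j|$. The function $\sigma$ is bounded. By Andréief's identity, a minor of $R$ of order $q\ge1$ is at most
$$C\max_j|F(w_j)|^q\oint\!\cdots\!\oint\frac{\mathcal V(y)^2}{\prod_{i\le q}|F(y_i)|}\,|dy_1|\cdots|dy_q|.$$
The Gram determinant of the normalized kernels at any subset of the $y_i$ is at least $c\,\mathcal V(y)^2$. By Lemma 3.4(a), each subvector of $(Y(y_i))_i$ has density at most $C\mathcal V(y)^{-2}$. Hence
$$\mathbb E_T\prod_i|Y(y_i)|^{-3/2}\le C\,\mathcal V(y)^{-2}.$$
By Hölder's inequality, the minor has expected modulus $O((1-r)^{q/2})$. The constants do not depend on $r$ once $T$ is large. Therefore
$$\mathbb E_T\sum\Psi=k!\prod_j\sigma(w_j)\,\det[K(w_j,v_l)^2]+O(\sqrt{1-r}).\tag{9}$$

*By the Kac–Rice formula.* The functions $L_i(w)=b(w)/((w-z_i)b'(z_i))$ form the Lagrange basis of $\mathcal K_b$ at the nodes $z_i$. Since $K(\cdot,z_l)\in\mathcal K_b$,
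$$\det K(z_i,z_l)\,\det L_i(w_j)=\det K(w_j,z_i).$$
Apart from the indicator, the integrand of (6) is thus the polynomial
$$\det[u_l(z_i)]\,\det[K(w_j,z_i)]\prod_jG(w_j)\prod_i\overline{G(z_i)}.$$
By Lemma 4.1, $Z(T')/Z(T)\to\prod|\sigma(z_i)|^{-2}$ and $\mu_{T'}\Rightarrow\mu$. Using (7), bounded convergence and Andréief's identity, we get
$$\lim\mathbb E_T\sum\Psi=k!\,\mathbb E_\mu\Big[\prod_jF(w_j)\,\det\Big(\frac1\pi\int_{|z|<r}u_l(z)K(w_j,z)\frac{\overline{F(z)}}{|\sigma(z)|^2}\,dA\Big)\Big].$$
The function $u_l/(\pi\sigma)$ is the Bergman kernel of the disc of radius $r$ at $v_l$. So the entry of this determinant equals $K(w_j,v_l)\overline{(F/\sigma)(v_l)}$.

Compare with (9) and let $r\to1$. This gives
$$\mathbb E_\mu\prod_j\frac F\sigma(w_j)\,\overline{\frac F\sigma(v_j)}=\frac{\det[K(w_j,v_l)^2]}{\det[K(w_j,v_l)]}=\operatorname{per}[K(w_j,v_l)].$$
The last equality is Borchardt's identity (cf. [11]). Moments with unequal numbers of plain and conjugated factors vanish by Lemma 4.1. All moments therefore agree with Wick's formula for the covariance $K$, and they determine the law. □

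**Corollary 4.3.** *If $h_T\to h$ in $C^m$, then $V_T(h_T)$ converges to*
$$V^\vartheta(h)=\min_{u\in H^2}\Big\{\|u\|^2+(e^{2\vartheta}-1)\|u+h\|^2_{L^2(\Lambda)}\Big\}.$$

*Proof.* First let $h=h_-+h_+$ be a trigonometric polynomial, split into negative and nonnegative frequencies. Take $b$ to be a unimodular multiple of a power of $\zeta$ with $bh_-\in\mathcal K_b$, and choose $T_1$ with $T_1'=T$. Let $\tilde p$ be the density of $\Pi_bF$ under
$$\exp\big(2\operatorname{Re}\langle F,bh_+\rangle-\|h_+\|^2\big)\,d\mu_{T_1}.$$
Proposition 3.1 and the Cameron–Martin formula give
$$e^{-V_T(h)}=e^{\|h_-\|^2}\,\tilde p(bh_-)/p_{T_1,b}(0)+o(1).$$
By Theorem 4.2, the uniform tail bounds and (G3), both densities converge pointwise to their counterparts under $\mu$. The squared Cameron–Martin norm of $\mu$ is
$$\|F/\sigma\|^2=\|F\|^2+(e^{2\vartheta}-1)\|F\|^2_{L^2(\Lambda)}.$$
Hence $V_T(h)$ tends to the minimum of
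$$\|F/\sigma\|^2-2\operatorname{Re}\langle F,bh_+\rangle+\|h_+\|^2-\|h_-\|^2$$
over $F=b(h+u)$ with $u\in H^2$. This minimum is $V^\vartheta(h)$.

In general, choose a trigonometric polynomial $h^*$ with $\|h-h^*\|_{C^m}<c\epsilon$. Convexity and Lemma 3.4(c) give, for large $T$,
$$(1+\epsilon)V_T\Big(\frac{h^*}{1+\epsilon}\Big)-C\epsilon\le V_T(h_T)\le(1-\epsilon)V_T\Big(\frac{h^*}{1-\epsilon}\Big)+C\epsilon.$$
Let $T\to\infty$ and then $\epsilon\to0$. □

## 5 Divide-and-conquer strategy

We now smooth the edge of the spectrum. Fix $p=2m+4$ and write $\langle t\rangle=(1+t^2)^{1/2}$. Let $\kappa_0$ be an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Put $\kappa=C_1\langle\cdot\rangle^{-p}*\kappa_0$, with $C_1$ so large that
$$\beta_0(t)=\int_{-\infty}^t\kappa_0-1_{\{t\ge0\}}+\kappa(t)\ge0.$$
For $w>0$ define
$$\rho_w(k)=1_{[-\pi,\pi]}(k)+\beta_0\Big(\frac{\pi+k}w\Big)+\beta_0\Big(\frac{\pi-k}w\Big).$$
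This is a mollification of $1_{[-\pi,\pi]}$ plus two rescaled translates of $\kappa$. Its Fourier transform is supported in $[-1/w,1/w]$. With $t=(|k|-\pi)/w$, one has, uniformly in $w$,
$$\rho_w(k)\asymp\langle t_+\rangle^{-p},\qquad\big|(1/\rho_w)''(k)\big|\le\frac{C}{w^2\langle t\rangle^2\rho_w(k)}.\tag{10}$$

Put $w_j=2^{j/(2p)}w$ and
$$\bar\rho_w(k)=\sum_{j\ge0}2^{-j-1}\rho_{w_j}(k)=1_{[-\pi,\pi]}(k)+\sum_\pm\beta\Big(\frac{\pi\pm k}w\Big).\tag{11}$$
Here $\beta$ does not depend on $w$, is continuous away from zero, and satisfies $0\le\beta\le C\langle\cdot\rangle^{-p}$.

Let $f^w$ be the centered stationary Gaussian process with spectral density $\bar\rho_w$, on the line or on a circle of any length $L$. On a circle, this means that its orthonormal Fourier coefficients have variances $\bar\rho_w(k)$, $k\in2\pi\mathbb Z/L$. Its range of dependence is at most $1/w$. By Poisson summation, its restriction to an arc shorter than $L-1/w$ has the same law as on the line.

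For a finite union $A$ of arcs, put
$$\mathcal H(A)=-\log\mathbb E\exp\Big(-\int_Av(f^w)\Big).$$
Two convex potentials are used. The *wall* is $v=0$ on $[0,\infty)$ and $v=\infty$ elsewhere. The *quadratic* potential is $v(t)=(e^{2\theta}-1)t^2/2$.

**Proposition 5.1.** *Let $\phi$ be smooth, real and $1$-periodic. On a circle of length $L\ge1/w$, let $A,B$ be finite unions of arcs such that $\cos\phi(x/L)$ equals $1$ on $A\setminus B$ and $-1$ on $B\setminus A$. For the wall, assume that each $D\in\{A,B,A\cup B,A\cap B\}$ satisfies*
$$\mathcal H(D)\le\tau L,\qquad\mathcal H(D)-\mathcal H(D\cap(D+1))\le\tau.\tag{12}$$
*For the quadratic potential, put $\tau=0$. Then*
$$|\mathcal H(A)+\mathcal H(B)-\mathcal H(A\cup B)-\mathcal H(A\cap B)|\le C_\phi(1+\tau)\Big(\frac1{wL}+\frac1L\Big).$$

*Proof.* On the time interval $[1-2^{-j},1-2^{-j-1})$, put $R_t=\rho_{w_j}$ and
$$\alpha_t(k)=L^{-2}\big(w_j^2+(|k|-\pi)^2\big)^{-1}.$$
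Let $\bar R_t=\int_t^1R_s\,ds$ and $\|u\|_t^2=\sum_k|\hat u(k)|^2/R_t(k)$. Let $N_t$ be a Gaussian martingale whose increments have spectral density $R_t\,dt$. Then $N_1$ has the law of $f^w$.

*Optimal drifts.* The stochastic variational formula (cf. [3, 10]) reads
$$\mathcal H(D)=\min_a\mathbb E\Big[\int_Dv\Big(N_1+\int_0^1a_t\,dt\Big)+\frac12\int_0^1\|a_t\|_t^2\,dt\Big],$$
the minimum being over adapted drifts. It is attained by the Föllmer drift. This drift is adapted to $N$, because the convexity of $v$ makes it monotone and so gives pathwise uniqueness. With this drift, $y_t=N_t+\int_0^ta$ has the law of $N$ reweighted by $\exp(-\int_Dv(N_1))$. Moreover,
$$\frac{\hat a_t(k)}{R_t(k)}=\frac{\mathbb E[\hat y_1(k)-\hat y_t(k)\mid\mathcal F_t]}{\bar R_t(k)}$$
is a martingale. Writing $m_D=\mathbb Ey_1$, we obtain from (G1)
$$\frac{\mathbb E|\hat a_t(k)|^2}{R_t(k)}\le\frac{R_t(k)}{\bar R_t(k)}+R_t(k)\frac{|\hat m_D(k)|^2}{\bar R_0(k)^2}.\tag{13}$$
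We claim that
$$\int_0^1\sum_k\alpha_t(k)\frac{\mathbb E|\hat a_t(k)|^2}{R_t(k)}\,dt\le C(1+\tau)\Big(\frac1{wL}+\frac1L\Big).\tag{14}$$

By (10), $\bar R_t\ge c2^{-j}R_t$ on the $j$th time interval. The first term of (13) therefore contributes at most $C\sum_j1/(w_jL)\le C/(wL)$.

For the quadratic potential, $m_D=0$. For the wall, let $\|\cdot\|_*$ be the Cameron–Martin norm of $f^w$. If $D'\subset D$, then (G1) and Jensen's inequality give
$$\|m_D-m_{D'}\|_*^2\le2(\mathcal H(D)-\mathcal H(D')).$$
With $D'=\emptyset$ this yields $\|m_D\|_*^2\le2\tau L$. Comparing both $D$ and $D+1$ with their intersection yields $\|m_D-m_D(\cdot-1)\|_*^2\le8\tau$. The first bound handles the frequencies with $||k|-\pi|\ge1$, where $\alpha_t\le L^{-2}$. The second handles the others, where $|1-e^{ik}|\ge1$ and $\alpha_t\le(wL)^{-2}$. This proves (14).

*Cost of a cutoff.* Write $\mathcal U(x)=e^{i\phi(x/L)}=\sum_qc_qe^{iqx}$ and $Q=1/R_t$. For real $u$,
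$$\|(\operatorname{Re}\mathcal U)u\|_t\le\|\mathcal Uu\|_t=\|\bar{\mathcal U}u\|_t.$$
Expand the squares of the last two norms and use $\sum_kc_{k-j}\bar c_{k-l}=\delta_{jl}$. With all indices in $2\pi\mathbb Z/L$, this gives
$$2\|\mathcal Uu\|_t^2-2\|u\|_t^2=\sum_{j,l,k}\hat u(j)\overline{\hat u(l)}\,c_{k-j}\bar c_{k-l}\,\big[Q(k)+Q(j+l-k)-Q(j)-Q(l)\big].$$
The bracket is a mixed second difference with steps $k-j$ and $k-l$. By (10) and $wL\ge1$, its modulus is at most
$$C\langle L(k-j)\rangle^{p+3}\langle L(k-l)\rangle^{p+3}\sqrt{(\alpha_tQ)(j)\,(\alpha_tQ)(l)}.$$
The coefficients $c_q$ decay faster than any power of $\langle Lq\rangle$. The Cauchy–Schwarz inequality yields
$$\|(\operatorname{Re}\mathcal U)u\|_t^2\le\|u\|_t^2+C_\phi\sum_k\alpha_t(k)\frac{|\hat u(k)|^2}{R_t(k)}.\tag{15}$$

*Mixing.* Put $\chi=(1+\operatorname{Re}\mathcal U)/2$. Let $a,\tilde a$ be the optimal drifts for $A,B$, driven by the same $N$. Use
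$$\chi a+(1-\chi)\tilde a\ \text{ for }A\cup B,\qquad(1-\chi)a+\chi\tilde a\ \text{ for }A\cap B.$$
The endpoints are mixed in the same way as the drifts. By the convexity of $v$ and the choice of $\phi$, the total potential cost does not increase. The sum of the drifts is unchanged, and their difference is multiplied by $\operatorname{Re}\mathcal U$. By the parallelogram law, (15) and (14), the total energy increases by at most the stated error.

The same mixing turns optimal drifts for $A\cup B$ and $A\cap B$ into drifts for $A$ and $B$. This proves the reverse inequality. □

## 6 Comparing $Z$ with a Gaussian determinant

Put
$$\widehat Z(T)=\mathbb E\exp\Big(-\frac{e^{2\theta}-1}2\int_{I_T}f^2\Big)=\det\big(I+(e^{2\theta}-1)\Pi\big)_{L^2(I_T)}^{-1/2}.$$
On the circle, $\widehat Z(T)=e^{-\theta T}$ exactly. On the line, the theorem of Basor and Widom [2] (see also [5]) states that, for each real $u$,
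$$\det\big(I+(e^u-1)\Pi\big)_{L^2(I_T)}\sim C(u)\,e^{uT}\,T^{u^2/(2\pi^2)},\qquad C(u)>0.$$
Hence, on the line,
$$\widehat Z(T)\sim C\,e^{-\theta T}\,T^{-\theta^2/\pi^2}.\tag{16}$$
Define $Z_w$ and $\widehat Z_w$ in the same way as $Z$ and $\widehat Z$, with $f^w$ in place of $f$.

**Lemma 6.1.** *Let $wT\to M\in(0,\infty)$. Under the assumptions of Section 4, $Z_w(T)/Z(T)$ tends to a positive number $\Gamma(\vartheta,M)$ that depends only on $\vartheta$, $M$ and the setting. Along any sequence, $\widehat Z_w(T)/\widehat Z(T)\to\Gamma(\theta,M)$.*

*Proof.* By (11), on $I_T$ we can write $f^w=f+Wh$. Here $h$ is a Gaussian element of $C^m$, independent of $f$. Its law depends only on $wT$, and does so continuously. On the line we multiply $h$ by a smooth cutoff equal to one on $\Lambda$. Thus $Z_w(T)/Z(T)=\mathbb Ee^{-V_T(h)}$. By (2) and (3), $e^{-V_T(h)}\le Ce^{\|h\|_{C^1}}$. Corollary 4.3 gives the limit $\Gamma(\vartheta,M)=\mathbb Ee^{-V^\vartheta(h)}$.

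For the quadratic potential, $V_T(h)$ is replaced by the nonnegative quantity
$$\min_{u=\Pi u}\Big\{\tfrac12\|u\|_2^2+\tfrac12(e^{2\theta}-1)\|u+Wh\|^2_{L^2(I_T)}\Big\}.$$
Let $P_+$ be the projection onto $H^2$. For each fixed $u\in L^2$ of the unit circle,
$$1_{I_T}Wu=W(1_\Lambda u),\qquad\|\Pi Wu-WP_+u\|_2\to0,\qquad\tfrac12\|Wu\|_2^2\to\|u\|^2.$$
So if $u_0$ is the minimizer defining $V^\theta(h)$, then $\Pi Wu_0$ solves the Euler equation of this strongly convex problem up to $o(1)$. The minimum therefore tends to $V^\theta(h)$. It is also locally Lipschitz in $h$, uniformly in $T$. Bounded convergence completes the proof. □

In every use of Proposition 5.1 below, $L\asymp T$ and $w=M/L$. We let $T\to\infty$ and then $M\to\infty$. Each set is the whole circle, an arc, or a pair of arcs, with gaps proportional to $L$. For large $M$ the gaps exceed the range $1/w$, so each arc behaves as an independent interval of the line. When the lengths are tame, Lemmas 4.1 and 6.1 give (12) for large $T$, with $\tau$ independent of $M$.

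**Proof of Theorem 1.3.** We work on the line.

*Step 1: comparable sizes have the same exponent.* Let $T_1\le T_2\le CT_1$ be sequences as in Section 4, with exponents $\vartheta_1,\vartheta_2$. We may assume that $T_2/T_1$ converges. Proposition 5.1 with $A=[-1,T_1]$ and $B=[0,T_2]$ gives
$$\log\frac{Z_w(T_1+1)}{Z_w(T_1)}-\log\frac{Z_w(T_2+1)}{Z_w(T_2)}=O(1/M)+o(1).$$
By Lemmas 4.1 and 6.1, $\vartheta_1=\vartheta_2$.

*Step 2: every sequence is tame.* Call an integer $T$ an *$a$-record* if $\log Z(t)+at\le\log Z(T)+aT$ for all positive integers $t\le T$. A sequence of $a$-records is tame, and its subsequential exponents are at most $a$.

Take $a=2C_0+1$. By Lemma 2.1(a), every interval $(T,2T]$ with $T$ a large integer contains an $a$-record. By Step 1, all subsequential exponents of $(a+1)$-records are therefore at most $a$. So if $T$ is a large $(a+1)$-record, then $Z(T+1)\ge e^{-a-1}Z(T)$, and $T+1$ is an $(a+1)$-record too. Hence all large integers are such records. By monotonicity, every sequence is tame.

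The function $\log(Z(T)/Z(T+1))$ is now bounded. By Step 1, its values at comparable large arguments differ by $o(1)$. By (1), its Cesàro mean tends to $\theta$. Thus $\vartheta=\theta$ along every sequence.

*Step 3: the correction.* Put $\delta=\log(Z/\widehat Z)$. By Lemma 6.1,
$$\delta(T)=\log\big(Z_w(T)/\widehat Z_w(T)\big)+o(1)$$
whenever $wT$ has a finite positive limit. Apply Proposition 5.1 to two overlapping intervals with both potentials, and subtract. This gives
$$\delta(a_1T)+\delta(a_2T)-\delta(a_3T)-\delta(a_4T)\to0$$
for all positive $a_i$ with $a_1+a_2=a_3+a_4$.

Fix $a>1$ and put $\Delta_a(T)=\delta(aT)-\delta(T)$. Splitting $[2T,2aT]$ at its midpoint shows that $\Delta_a(2T)-2\Delta_a(T)\to0$. By (1) and (16), $\Delta_a(T)=o(T)$. Therefore
$$\Delta_a(T)=\sum_{j\ge0}2^{-j-1}\big(2\Delta_a(2^jT)-\Delta_a(2^{j+1}T)\big)\to0.\tag{17}$$
So $e^\delta$ is slowly varying, and (16) completes the proof. □

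**Proof of Theorem 1.2.** Mark the circle setting with a superscript $\circ$. Cover the circle of length $T$ by two arcs of length $3T/4$ that overlap in two arcs of length $T/4$. Along a tame sequence, Proposition 5.1 gives
$$\log Z^\circ_w(T)=2\log Z_w(3T/4)-2\log Z_w(T/4)+O(1/M)+o(1).\tag{18}$$
Compare (18) at $T$ and at $T+2$. Lemmas 4.1 and 6.1 show that every subsequential exponent on the circle equals $\theta$.

Define records among odd integers as in Step 2. The $(C_0+1)$-records are unbounded and tame. Since $\theta\le C_0$, each large record $T$ is followed by the record $T+2$. So every sequence is tame on the circle as well.

Relation (18) also holds for the quadratic potential. Subtract the two relations and use Lemma 6.1 and (17):
$$\log Z^\circ(n)+\theta n=2\delta(3n/4)-2\delta(n/4)+o(1)\to0.$$
This is (a).

By Theorem 4.2, the $\eta_j$ converge to independent circular Gaussians of variance $e^{-2\theta}$. For $j<d$, the variable $\eta_j$ is the coordinate $\bar x_{d-j}$ of a standard Gaussian vector conditioned to lie in $\mathcal A_n$. The direction of that vector is uniform in $\mathcal A_n$, and its norm is $\sqrt n\,(1+o(1))$ in probability. This proves (b). □

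## 7 By way of conclusion

The real vectors of $\mathcal A_{2d+1}$ form the cone $C_{d+1}$ considered in [9]. For this cone we obtain only the exponential rate. We use the inherited norm, which gives $x_0$ a different weight from the norm used in [9].

**Proposition 7.1.** *With the norm $(x_0^2+2\sum_{k\ge1}x_k^2)^{1/2}$, one has $\varrho(C_{d+1})^{1/d}\to e^{-\theta}$.*

*Proof.* On the circle of length $n=2d+1$, split $f$ into its independent even and odd parts $f_e,f_o$. Let $\tilde f_e$ be a copy of $f_e$, independent of it. Then, with inequalities on $[0,n/2]$,
$$\varrho(\mathcal A_n)/2=\mathbb P[|f_o|\le f_e],\qquad(\varrho(C_{d+1})/2)^2=\mathbb P[|\tilde f_e|\le f_e].$$
The second identity holds because $(f_e\pm\tilde f_e)/\sqrt2$ are independent copies of $f_e$.

Realize $\tilde f_e$ and $f_o$ as $2^{-1/2}\int_0^{n/2}(\Pi(x,y)\pm\Pi(x,-y))\tilde\xi(y)\,dy$, with one white noise $\tilde\xi$ independent of $f_e$. Their difference and its derivative have variance at most $C/(1+\min(x,n/2-x))$. By (G2) applied to unit intervals, $\sup|\tilde f_e-f_o|\le\epsilon$ with probability at least $c(\epsilon)>0$.

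Apply (G2) once more, conditionally on $f_e$. Each of the two probabilities is then at most $1/c(\epsilon)$ times the other one with $f_e+\epsilon$ in place of $f_e$. Lemma 2.1(a) holds for $f_e$ with the same proof. The two logarithms therefore differ by at most $C\epsilon n+C(\epsilon)$, and Theorem 1.2(a) gives the result. □

Three questions remain open here: the value of $\theta$, the convergence of the factor $\ell$ in Theorem 1.3, and an asymptotic equivalent for the real cone. Our arguments use compactness and give no rates of convergence.
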